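# Prediction-sharing When No Customer Is Known to Every Firm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing firms learn how their predictions are correlated by comparing them on past customers. In a market of $n$ firms, however, each past customer may be known to only $k$ of them. We ask how large this *overlap* must be for the prediction-sharing contracts of Gafni, Gradwohl and Tennenholtz to keep their value.

Train-sharing needs overlap $\Theta(\sqrt n)$, while full-sharing can lose all of its value at $k=n-1$. Between them lies a hierarchy. If every pair of firms pools its inference-time signals in a joint venture, the required overlap is $\Theta(n^{2/3})$. For ventures of any fixed size $r$ it is $\Theta(n^{r/(r+1)})$, and the worst-case loss is $\exp(-\Theta(k^{r+1}/n^r))$, up to constant factors. Behind the lower bound is a tight bound on the approximate degree of functions with certificates of size $r$ over unrestricted alphabets. Finally, we give a single market whose optimal contract changes from no-sharing to train-sharing to full-sharing as overlap grows.

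## 1 Introduction

A lender's profit depends on how its classifier is correlated with those of its competitors. Good borrowers whom everyone approves are shared, and so are bad borrowers whom everyone misjudges. Gafni, Gradwohl and Tennenholtz [10] showed that two firms may therefore agree to *train-sharing*, in which they exchange predictions on labeled historical data. They may do so even when one of them refuses *full-sharing*, in which they also exchange predictions on new customers.

Both contracts require matched records. With two firms, the customers they have in common reveal the entire joint distribution of their predictions. With many firms, the analogue is a pool of customers known to *all* of them, and there may be none. An online marketplace can send a new application to a hundred lenders although no past borrower dealt with more than a few. Additional records of that kind never reveal the higher-order correlations, and profits depend on correlations of every order.

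How many firms must have seen the same customer for a sharing contract to work? We show that the answer is set by how many firms pool their signals at inference time. Thus the two stages separated in [10] are quantitatively linked.

### 1.1 Our Contribution

Suppose that training reveals the joint distribution of the label and the signals of any $k$ firms. At inference time, every group of $r$ firms runs a joint venture that sees its members' signals. Then $r=1$ is train-sharing, $r=2$ is a web of bilateral full-sharing contracts, and $r=n$ is full-sharing among all firms.

| Signals pooled at inference | Overlap needed in the worst case |
|---|---|
| None (train-sharing) | $\Theta(n^{1/2})$ |
| By every pair | $\Theta(n^{2/3})$ |
| By every $r$ firms, $r$ fixed | $\Theta(n^{r/(r+1)})$ |
| By all firms (full-sharing) | $n$ |

- *Above the threshold*, the records approximately determine the whole game. Every equilibrium under complete records can be approximately reproduced. This holds for all priors, signal sets and menus of offers, and for any customers who choose their favorite offer (Theorem 1).
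- *Below the threshold*, there are markets in which complete records support a constant equilibrium profit, while no use of the limited records earns a positive profit (Theorem 1).
- *Overlap alone can decide the contract.* In one fixed market, each of no-sharing, train-sharing and full-sharing is the unique individually rational and Pareto-optimal contract for some range of $k$ (Theorem 2).

The lower bounds for train-sharing and full-sharing use binary predictions, as in [10]. For $1<r<n$ our lower bound uses large finite signal sets. We do not determine the threshold for binary signals in that range.

### 1.2 Related Work

We extend the correlation model of [10], keeping its infinite data and commonly known accuracies but dropping its symmetry between labels. Other work on sharing among competitors concerns mediation, truthfulness and stability [9, 11, 19]. We know of no earlier study of how record overlap limits these contracts.

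Our tools come from polynomial approximation. For $r=1$, the underlying problem is the approximate inclusion–exclusion of Linial and Nisan [13], with the error exponent found in [7, 12]. For $r=2$, the corresponding degree bound is known from element distinctness [1, 18]. For general $r$, the exponent $r/(r+1)$ appears as an upper bound in Ambainis's quantum walk [2] and in Sherstov's polynomials for $r$-DNF formulas [16]. Our upper bound adapts Sherstov's recursion so that it determines which offer wins, in addition to whether any offer is made.

For $r\ge3$ we know of no earlier matching degree lower bound, over any alphabet. The tight bound of Belovs and Špalek [3] is for quantum queries and does not imply one for degree. The degree bounds for $r$-distinctness in [8] stay below $n^{3/4}$. Sherstov [17] reaches $n^{1-\delta}$ even for Boolean inputs, with $r$ sufficiently large in terms of $\delta$.

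Our proof uses a blow-up argument to reduce the problem to the weight–degree tradeoff for OR [6, 15]. We prove the form of that tradeoff we need with the dual witness of Bogdanov, Mande, Thaler and Williamson [5]. The link between approximation and distributions with equal marginals is standard [4, 13].

## 2 Model

**Informational environment.** There are $n$ firms. A customer has a label $t\in\{0,1\}$, and firm $i$ obtains a signal $x_i$ from a finite set. A *world* $w$ is a joint distribution of $(t,x_1,\dots,x_n)$. Nature draws $w$ from a commonly known prior, which has finite support for simplicity. The *$k$-marginals* of $w$ are the distributions of $(t,x_T)$ for $T\subseteq[n]$ with $|T|\le k$.

Under the contract $(r,k)$ there is one *venture* for each $r$-element set $G\subseteq[n]$, and play has three stages.

1. In the *training* stage, the $k$-marginals of $w$ become public. A public randomization device is available.
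2. In the *inference* stage, a customer is drawn from $w$ and venture $G$ observes $x_G$.
3. In the *action* stage, each venture makes one offer from a finite menu, or abstains.

**Utility model.** The customer ranks all pairs (venture, offer), together with an outside option, and takes the best one available. The ranking is drawn from a known distribution that may depend on $t$. Given $t$, it is independent of everything else. If offer $o$ of venture $G$ is taken, then $G$ earns $v_G(o,t)\in[-1,1]$ and the other ventures earn zero. Each venture maximizes its own expected profit, which its members divide equally. A *market* consists of the prior, menus, ranking distribution and utilities.

In a *lending market* there is one offer, a loan worth $2t-1$, and the customer picks uniformly among the ventures that offer it. These are the symmetric significant-action utilities of [10].

**Strategies and equilibrium.** Given the public information, a strategy of $G$ maps $x_G$ to a distribution over actions. Write $u_G^w(s)$ for its expected profit in world $w$ under the profile $s$. In an *$\varepsilon$-equilibrium*, no venture gains more than $\varepsilon$ by deviating, conditional on any public information. An equilibrium is a $0$-equilibrium.

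The *loss from limited overlap*, $\Lambda_r(n,k)$, is the infimum of the $\varepsilon$ with the following property. In every market, for every equilibrium of $(r,n)$, there is an $\varepsilon$-equilibrium of $(r,k)$ such that the two vectors of ex-ante venture profits are within $\varepsilon$ in $\ell_1$ distance.

**Summary and interpretation.** At overlap $k$, the four contracts of [10] are
$$ns=(1,1),\qquad ts=(1,k),\qquad is=(n,1),\qquad fs=(n,k),$$
for no-sharing, train-sharing, infer-sharing and full-sharing. In a lending market, replacing $n$ equally informed firms by one venture does not change equilibrium payoffs. Either way, each firm earns $1/n$ of the optimal profit given the information.

## 3 Contracts for Prediction-Sharing with Limited Overlap

### 3.1 Warm-Up: Full-Sharing

**Proposition 1.** *For all $1\le k<n$, we have $\Lambda_n(n,k)\ge 1/2$.*

*Proof.* Take a lending market with $x$ uniform on $\{0,1\}^n$ and two equally likely worlds. The label is the parity of $x$ in one world and its complement in the other. The $(n-1)$-marginals coincide, so after training the label is still a fair coin given $x$, and every strategy earns zero. Complete records identify the world and yield a profit of $1/2$. ∎

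### 3.2 Ventures of Fixed Size

When ventures are small, their information is combined only through the customer's choice of one offer. We begin with two lemmas that exploit this.

A function of $x$ is *$k$-local* if it is a sum of functions that each depend on at most $k$ coordinates. An *$r$-list* (a decision list [14]) is a finite sequence of entries. Each entry has an event that depends on at most $r$ coordinates and a value in $[-1,1]$. The list outputs the value of the first entry whose event holds, or $0$ if there is none.

**Lemma 1.** *For every $r\ge0$ there is a constant $a_r$ such that, for all $\Delta\ge1$, every $r$-list is pointwise within $e^{-\Delta}$ of an $\big(a_r\,n^{r/(r+1)}\Delta^{1/(r+1)}\big)$-local function.*

The proof is in Appendix A. From now on fix $r\geq 1$ and write
$$\kappa=k^{r+1}/n^r,\qquad \delta=\exp\!\big(1-\kappa/a_r^{\,r+1}\big).$$

**Lemma 2.** *If $w$ and $w'$ have the same $k$-marginals, then every profile $s$ satisfies*
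$$\sum_G\big|u_G^w(s)-u_G^{w'}(s)\big|\le2\delta .$$

*Proof.* By convexity we may take $s$ to be pure. Fix signs $\sigma_G\in\{\pm1\}$, a label $t$ and a ranking. The signed sum of realized profits is then an $r$-list in $x$. Its entries are the pairs $(G,o)$ ranked above the outside option, in order, with event $\{s_G(x_G)=o\}$ and value $\sigma_Gv_G(o,t)$.

This list is within $\delta$ of a $k$-local function: use Lemma 1 if $\kappa\ge a_r^{r+1}$, and the zero function otherwise. A $k$-local function times the indicator of the label $t$ has the same expectation in both worlds. Averaging over rankings and summing over labels gives $\sum_G\sigma_G(u_G^w(s)-u_G^{w'}(s))\le2\delta$. Now maximize over the signs. ∎

For the converse we consider $r$-uniform hypergraphs $z\in\{0,1\}^{\binom{[n]}r}$, whose edges will be the ventures that approve a customer. Let $z[T]$ be the hypergraph induced on $T$. Let $V_k$ be the span of the functions that depend only on some $z[T]$ with $|T|\le k$. Define
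$$\mathcal E(k)=\min\Big\{\max_{z\ne0}|p(z)|\;:\;p\in V_k,\ p(0)=1\Big\}\le 1 .$$
This measures how well $k$-vertex statistics can recognize the empty hypergraph.

**Lemma 3.** *There are $b_r,B_r>0$ such that $\mathcal E(k)\ge b_re^{-B_r\kappa}$ for all $r\le k<n$.*

The proof is in Appendix B. Call a real function $\psi$ on hypergraphs a *$k$-witness* if it is invariant under permutations of $[n]$, is orthogonal to $V_k$, and satisfies $\sum_z|\psi(z)|=1$ and $\psi(0)>0$.

**Lemma 4.** *Let $k\ge r$ and let $\psi$ be a $k$-witness. There is a lending market with two equally likely worlds $w_+,w_-$, each with $\Pr[t=1]=1/4$, such that:*

1. *The worlds have the same $k$-marginals, and under their average $\mathbb E[2t-1\mid x]\le0$ for every $x$.*
2. *The contract $(r,n)$ has an equilibrium with total profit $\psi(0)/2$ in $w_+$, divided equally, and zero in $w_-$.*

*Proof.* With probability $1/2$ the customer is *plain*, with $z=0$ and $t=0$. Otherwise $z$ is drawn from $|\psi|$. In this case $t=1$ exactly when $\psi(z)<0$ in world $w_+$, and exactly when $\psi(z)>0$ in world $w_-$. Since $\psi$ sums to zero, $\Pr[t=1]=1/4$.

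Independently for each $G$, draw bits $(\beta_{G,i})_{i\in G}$ uniformly subject to having parity $z_G$. Firm $i$ observes $x_i=(\beta_{G,i})_{G\ni i}$. For $r=1$ this is a single bit.

Any proper subset of the bits of $G$ is uniform. Hence the law of $x_T$ given $(t,z)$ depends only on $z[T]$. For $|T|\le k$, the positive and negative parts of $\psi$ induce the same measure on $z[T]$, so the $k$-marginals of the two worlds agree. Under the average world, the label of a non-plain customer is a fair coin independent of $x$. This proves (1).

In $w_+$, let each $G$ lend exactly when $z_G=1$, which it can compute from $x_G$. The total profit is
$$-\tfrac12\sum_{z\ne0}\psi(z)=\psi(0)/2,$$
and by symmetry it is divided equally. Given $z_G$, the signal $x_G$ is independent of $(t,z)$. A deviation therefore amounts to choosing a lending probability for each value of $z_G$. Lending when $z_G=1$ earns the positive share just computed. Lending when $z_G=0$ loses $1/2$ on plain customers and gains at most $1/4$. So the profile is an equilibrium.

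In $w_-$, let nobody lend. The profit of a lone lender depends only on the $r$-marginals, so by (1) it is at most zero. ∎

The four lemmas determine the loss.

**Theorem 1.** *For every $r\ge1$ there are $c_r,C_r>0$ such that, for all $r\le k<n$,*
$$c_r\exp\!\Big(-C_r\frac{k^{r+1}}{n^r}\Big)\;\le\;\Lambda_r(n,k)\;\le\;C_r\exp\!\Big(-c_r\frac{k^{r+1}}{n^r}\Big).$$
*The lower bound holds in a two-world lending market in which no strategy profile under $(r,k)$ earns a positive profit.*

*Proof.* For the upper bound, take an equilibrium of $(r,n)$ that plays $s(w)$ in world $w$. If it uses public randomization, condition on that randomness. Under $(r,k)$, publicly draw $w'$ from the posterior given the $k$-marginals, and play $s(w')$.

The drawn world has the same $k$-marginals as the true world, and $s(w')$ is an equilibrium of $w'$. By Lemma 2, no deviation gains more than $4\delta$ in the true world. Also, $w'$ is distributed according to the prior, so the ex-ante profit vectors are within $2\delta$. Hence $\Lambda_r(n,k)\le4\delta$.

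For the lower bound, every $p\in V_k$ satisfies $|p(0)|\le\max_{z\ne0}|p(z)|/\mathcal E(k)$. By the Hahn–Banach theorem there is a function $\mu$ on nonempty hypergraphs with $\|\mu\|_1\le1/\mathcal E(k)$ and $p(0)=\sum_{z\ne0}\mu(z)p(z)$ for all $p\in V_k$. Average $\mathbf 1_{\{z=0\}}-\mu$ over permutations and normalize. This gives a $k$-witness with
$$\psi(0)\ge\frac{\mathcal E(k)}{1+\mathcal E(k)}.\tag{1}$$
Lemma 4 yields $\Lambda_r(n,k)\ge\psi(0)/4\ge\mathcal E(k)/8$, and Lemma 3 completes the proof. ∎

Individual profits may be small in a large market, so one may want inverse-polynomial accuracy. This costs only a factor $O((\log n)^{1/(r+1)})$ in overlap. If the original equilibrium is pure and every pure deviation loses at least $4\delta$, the reproduced equilibrium is exact.

Below the threshold, the hidden profit can be almost as large as possible. Taking powers of $p$ gives
$$\mathcal E(jk)\le\mathcal E(k)^j.\tag{2}$$
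If $k=o(n^{r/(r+1)})$, then (2) and Lemma 3 give $\liminf\mathcal E(k)\ge b_r^{1/j}$ for every fixed $j$. So $\mathcal E(k)\to1$. By (1), the equilibrium in $w_+$ then earns a $1-o(1)$ fraction of the first-best profit $1/4$.

The lemmas also have a consequence that does not involve markets. The least $k$ for which a function is pointwise within $\varepsilon$ of a $k$-local function is its *$\varepsilon$-approximate degree*.

**Corollary 1.** *Fix $r\ge1$, and let $n>r$ and $2^{-n}\le\varepsilon\le1/3$. Consider disjunctions of events that each depend on at most $r$ of $n$ coordinates, over arbitrary finite alphabets. Their largest $\varepsilon$-approximate degree is $\Theta_r\big(n^{r/(r+1)}\log^{1/(r+1)}(1/\varepsilon)\big)$.*

The proof is in Appendix B.

## 4 A Market with Three Optimal Contracts

We now return to the choice among $ns$, $ts$, $is$ and $fs$. Following [10], one contract *dominates* another if some equilibrium of the first gives every firm at least as much as every equilibrium of the second. Contracts that dominate each other are equivalent, and we identify them. A contract is *individually rational* if it is $ns$ or dominates $ns$. It is *IRPO* (individually rational and Pareto-optimal) if, in addition, no inequivalent contract dominates it.

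**Theorem 2.** *For every $n\ge3$ and $1\le k_0\le n-2$, there is a lending market whose unique IRPO contract is no-sharing for $k\le k_0$, train-sharing for $k_0<k<n$, and full-sharing for $k=n$.*

The intuition is as follows. One firm has a niche in which it alone is informed, and sharing at inference time would cost it that niche. At low overlap nothing compensates it. At moderate overlap the firms can detect the correlation pattern of Lemma 4, and can exploit it without exposing the niche. Complete overlap reveals a profitable way of combining all their signals, which is worth more to the informed firm than its niche. The proof is in Appendix C.

## 5 Discussion

A contract that pools more at inference time needs more overlap at training time. The pattern of pooling also matters. If the firms form $n/2$ disjoint pairs, each pair acts as one firm, and Theorem 1 shows that overlap $O(\sqrt n)$ suffices. If all pairs form ventures, order $n^{2/3}$ is necessary.

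Three questions remain open here.

- For binary signals and $r\ge2$, our upper bound still holds. Is it tight? This is closely related to the approximate degree of Boolean $r$-DNF formulas [16, 17].
- What is the threshold for an arbitrary family of ventures?
- Our results assume exact marginals. How many records are needed near the threshold? The approximations we construct can have exponentially large coefficients.

## A Upper Bound Proofs

We use the following result of Wu and Yang [20, Lemma 1]. For integers $\ell\ge1$ and $m\ge\ell+1$, the minimum of $\sum_{i=1}^m(1-P(i/m))^2$ over polynomials $P$ of degree at most $\ell$ with $P(0)=0$ equals $1/(\rho-1)$, where
$$\rho=\binom{m+\ell+1}{\ell+1}\Big/\binom m{\ell+1}=\prod_{j=1}^{\ell+1}\frac{m+j}{m+1-j}.$$

**Claim 1.** *Let $\Delta\ge1$ and let $m\ge64\Delta$ be an integer. Put $\xi_i=1-i/m$. There are an integer $1\le d\le8\sqrt{m\Delta}$ and a polynomial $q(\xi)=\sum_{j=0}^dq_j\xi^j$ with*
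$$q(1)=1,\qquad\sum_{i=1}^m|q(\xi_i)|\le\tfrac14e^{-\Delta},\qquad\sum_j|q_j|\le(8e)^d.$$

*Proof.* Let $\ell=\lceil3\sqrt{m\Delta}\rceil$ and $d=2\ell$, so $d\le8\sqrt{m\Delta}\le m$. With $P$ the minimizer above, set $q(\xi)=(1-P(1-\xi))^2$.

The $j$th factor of $\rho$ is $(1+u)/(1-u)\ge e^{2u}$, where $u=(2j-1)/(2m+1)$. Hence $\rho\ge\exp(2\ell^2/(3m))\ge e^{6\Delta}$, which gives the second property.

For the third, interpolate $q$ at $\xi_0,\xi_h,\dots,\xi_{dh}$, where $h=\lfloor m/d\rfloor$. These nodes lie in $[0,1]$, are equally spaced at distance at least $1/(2d)$, and satisfy $|q|\le1$. The absolute coefficients of the $i$th Lagrange basis polynomial sum to at most $2^d(2d)^d/(i!\,(d-i)!)$. Summing over $i$ gives $(8d)^d/d!\le(8e)^d$. ∎

**Proof of Lemma 1.** We use induction on $r$. A $0$-list is constant, so take $a_0=0$.

Let $r\ge1$, let $f$ be an $r$-list, and put $\lambda=(n/\Delta)^{1/(r+1)}$. The desired locality is $a_rn/\lambda$, and we take $a_r=16+47^{1/r}a_{r-1}$. If $\lambda\le8$, then $f$ itself has this locality. Otherwise let $m=\lceil\Delta\lambda^2\rceil$, so that $64\Delta\le m\le n$. Partition $[n]$ into $m$ blocks of size at most $2n/m$, and take $q$ and $d$ from Claim 1.

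*Step 1: reduction to a few blocks.* Assign to each entry a nonempty set of at most $r$ coordinates that determines its event. Say that the entry *meets* a block if this set does. For a collection $S$ of blocks, let $f_S$ be the sublist of entries that meet some block of $S$. Let $S_j$ consist of $j$ independent uniform draws of a block, and define
$$F(x)=\sum_{j=1}^dq_j\,\mathbb E\,f_{S_j}(x).$$

Fix $x$. The *champion* of a block is the first entry that meets it and whose event holds. Number the blocks by the positions of their champions, breaking ties arbitrarily and putting blocks without a champion last. Let $g_i$ be the value of the champion of block $i$, or $0$ if it has none. Put $g_{m+1}=0$.

Then $f(x)=g_1$ and $f_S(x)=g_{\min S}$. Since $\Pr[\min S_j=i]=\xi_{i-1}^j-\xi_i^j$,
$$F(x)=\sum_{i=1}^m\big(q(\xi_{i-1})-q(\xi_i)\big)g_i=g_1+\sum_{i=1}^mq(\xi_i)(g_{i+1}-g_i).$$
Thus $|F-f|\le e^{-\Delta}/2$ everywhere.

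*Step 2: recursion.* Let $S$ contain at most $d$ blocks, and let $U$ be their union. Then
$$|U|\le2nd/m\le16n\sqrt{\Delta/m}\le16n/\lambda.$$
Once $x_U$ is fixed, $f_S$ is an $(r-1)$-list. Approximate it by induction to within $e^{-\Delta'}$, where
$$\Delta'=\Delta+4d\le33\sqrt{m\Delta}\le47\Delta\lambda=47n/\lambda^r.$$
The approximation has locality at most $a_{r-1}n^{(r-1)/r}(\Delta')^{1/r}\le47^{1/r}a_{r-1}\,n/\lambda$. Multiply it by the indicator of the fixed value of $x_U$, and sum over those values. This gives an $(a_rn/\lambda)$-local function within $e^{-\Delta'}$ of $f_S$.

Substituting these functions into $F$ changes it by at most $(8e)^de^{-\Delta-4d}\le e^{-\Delta}/2$. Together with Step 1, this proves the lemma. ∎

## B Lower Bound Proofs

The first claim shows that a bounded symmetric element of $V_k$ is an average of pieces whose size is bounded independently of $n$. The second shows that pieces of that size cannot recognize the empty hypergraph.

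For a map $\phi:U\to W$ and a hypergraph $h$ on $W$, let $\phi^*h$ be the hypergraph on $U$ in which an $r$-set $G$ is an edge exactly when $\phi(G)$ is an edge of $h$. In particular, $G$ is not an edge if $\phi$ identifies two of its vertices.

**Claim 2.** *Let $p\in V_k$ be invariant under permutations of $[n]$, with $|p|\le1$. Then $p(z)=\mathbb E_\iota f(\iota^*z)$, where $\iota:[k]\to[n]$ is a uniform injection and $|f|\le(2e)^k$.*

*Proof.* Averaging any representation of $p$ over permutations gives the stated form, with $f$ invariant under permutations of $[k]$. It remains to bound $f$.

Fix a hypergraph $h$ on $[k]$ and a nonempty $S\subseteq[k]$. If $\phi:[n]\to S$ is a uniform map, then $\phi\circ\iota$ is a uniform map from $[k]$ to $S$. Therefore
$$\Big|\sum_{\theta:[k]\to S}f(\theta^*h)\Big|=|S|^k\,\big|\mathbb E_\phi\,p(\phi^*h)\big|\le k^k.$$
Inclusion–exclusion over $S$ retains exactly the maps onto $[k]$, which are the permutations:
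$$k!\,f(h)=\sum_{\emptyset\ne S\subseteq[k]}(-1)^{k-|S|}\sum_{\theta:[k]\to S}f(\theta^*h).$$
Hence $|f(h)|\le2^kk^k/k!\le(2e)^k$. ∎

**Claim 3.** *Let $y$ be uniform on $\{\pm1\}^N$, let $\sigma>0$, and put $\alpha=\Pr[\sum_iy_i\ge\sigma]$. There is a function $\varphi$ on $\{0,1\}^N$ with $\varphi(0)=\alpha^2$ and $\|\varphi\|_1\le\alpha$ such that*
$$\Big|\sum_z\varphi(z)g(z)\Big|\le e^{-\sigma^2/(4K)}$$
*whenever $|g|\le1$ and $g$ depends on only $K$ coordinates.*

*Proof.* Let $A$ and $B$ be the indicators of $\sum_i y_i\ge\sigma$ and $\sum_i y_i\le-\sigma$. Put $\varphi(z)=\hat A(z)\hat B(z)$, where $\hat A(z)=\mathbb E[A(y)\prod_iy_i^{z_i}]$. Up to normalization, this is the witness of [5]. Clearly $\varphi(0)=\alpha^2$. Cauchy–Schwarz and Parseval's identity give $\|\varphi\|_1\le\alpha$.

Let $g$ depend on the coordinates in $J$, with $|J|=K$. Write $y'$ for the coordinates of $y$ outside $J$, and $A_{y'},B_{y'}$ for the functions of $y_J$ obtained by fixing them. Parseval's identity in $y'$ gives
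$$\sum_z\varphi(z)g(z)=\mathbb E_{y'}\sum_{z_J}\hat A_{y'}(z_J)\hat B_{y'}(z_J)\,g(z_J).$$
The inner sum has absolute value at most $\sqrt{\mathbb EA_{y'}\cdot\mathbb EB_{y'}}$. If the coordinates of $y'$ have nonpositive sum, Hoeffding's inequality gives $\mathbb EA_{y'}\le e^{-\sigma^2/(2K)}$. Otherwise the same bound holds for $\mathbb EB_{y'}$. In both cases the other factor is at most $1$. ∎

**Proof of Lemma 3.** Let $p$ attain $\mathcal E=\mathcal E(k)$. By averaging, we may assume that $p$ is permutation invariant. Note that $|p|\le1$. Put $N=\binom nr$ and $K=\binom kr$, so that $K/N\le(k/n)^r$.

By Claim 2, $p$ is an average of functions that are bounded by $(2e)^k$ and depend on $K$ of the $N$ edge variables. Pairing $p$ with the function of Claim 3 gives
$$\alpha^2-\mathcal E\alpha\le\sum_z\varphi(z)p(z)\le(2e)^ke^{-\sigma^2/(4K)}.\tag{3}$$

We use the standard lower bound on binomial tails: there is an absolute constant $D\ge1$ such that $\alpha\ge\exp(-D(1+\sigma^2/N))$ for $0\le\sigma\le N$. Let $D'=2D+4$ and $\gamma=1/(8DD')$.

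*Case $k\le\gamma n$.* Here $\kappa\le\gamma k$. Choose $\sigma^2=4D'Kk$. Then $\sigma^2/N\le4D'\kappa\le k\le N$, so $\sigma\le N$ and
$$\alpha\ge\exp(-D-4DD'\kappa)\ge e^{-D-k/2}.$$
The right side of (3) is at most $e^{-(D'-2)k}=e^{-(2D+2)k}\le\alpha^2/2$. Hence
$$\mathcal E\ge\alpha/2\ge\tfrac12\exp(-D-4DD'\kappa).$$

*Case $k>\gamma n$.* For $u\in\{0,1\}^n$, let $z(u)$ consist of all $r$-sets that contain some $i$ with $u_i=1$. Then $z(u)=0$ only for $u=0$, and $p(z(u))$ is $k$-local in $u$. As $k<n$,
$$\sum_u(-1)^{|u|}p(z(u))=0.$$
This forces $\mathcal E\ge2^{-n}$. Since $\kappa\ge\gamma^{r+1}n$, we get $\mathcal E\ge\exp(-\gamma^{-(r+1)}\kappa)$. ∎

**Proof of Corollary 1.** Such a disjunction is an $r$-list, so Lemma 1 gives the upper bound.

For the lower bound, use the signals of Lemma 4 and the disjunction "some $G$ has bits of odd parity". Suppose a $k$-local function $P$ approximates it within $\varepsilon$. Then $1-\mathbb E[P(x)\mid z]$ lies in $V_k$. It is at least $1-\varepsilon$ at $z=0$, and at most $\varepsilon$ in absolute value elsewhere. Hence $k\ge r$ and $\mathcal E(k)\le\varepsilon/(1-\varepsilon)\le\sqrt\varepsilon$.

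Fix a positive integer $j=j(r)$ with $3^{-j/4}\le b_r$. If $jk\ge n$, the bound follows from $\varepsilon\ge2^{-n}$. Otherwise Lemma 3 and (2) give
$$b_r\exp(-B_rj^{r+1}\kappa)\le\varepsilon^{j/2}\le b_r\,\varepsilon^{j/4}.$$
Thus $\kappa=\Omega_r(\log(1/\varepsilon))$, as required. ∎

## C Proof of Theorem 2

Let $\eta=1/(4n)$. Customers belong to three segments, and the segment is part of every firm's signal. Equilibrium conditions therefore separate across segments, and profits add. The second and third segments each have two possible states, chosen by independent fair coins.

*The niche, of mass $\eta$.* The label is a fair coin. Firm 1 observes it and the other firms observe nothing. Under $ns$ or $ts$, it is strictly dominant for firm 1 to lend exactly when $t=1$. Another firm that lends then earns
$$\frac\eta2\,\mathbb E\Big[\frac1{M+2}-\frac1{M+1}\Big]<0,$$
where $M$ is the number of other uninformed lenders. So firm 1 earns $\eta/2$ and the rest earn zero. Under $is$ or $fs$, every firm earns $\eta/(2n)$.

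*The correlation segment, of mass $\eta$.* Consider the function equal to $(-1)^{|z|}2^{-(k_0+1)}$ on vectors $z\in\{0,1\}^n$ supported on the first $k_0+1$ coordinates, and zero elsewhere. Its average $\psi$ over permutations is a $k_0$-witness for $r=1$. Use the market of Lemma 4.

Since $\sum_z\psi(z)z_1\cdots z_{k_0+1}\ne0$, the $k$-marginals reveal the state exactly when $k>k_0$. If the state is hidden, all equilibrium profits in this segment are zero. If it is revealed, $ts$ has an equilibrium in which every firm has positive ex-ante profit. Under any contract, equilibrium profits here are nonnegative and total at most $\eta/4$.

*The parity segment, of mass $1-2\eta$.* Use the market of Proposition 1. The state is revealed only when $k=n$, and all profits are zero while it is hidden. When it is revealed, $fs$ earns $(1-2\eta)/2$ in total.

Under $ts$, no firm earns more than $2^{-n}/n$ in this segment. It suffices to check pure profiles. If some firm ignores its bit, flipping that bit shows that all profits are zero. Otherwise the action vector $y$ is $x$ with some fixed coordinates flipped. The profit of firm $i$ per unit mass is then
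$$\pm2^{-n}\sum_{y\ne0}(-1)^{|y|}\frac{y_i}{|y|}=\pm\frac{2^{-n}}n\sum_{y\ne0}(-1)^{|y|}=\mp\frac{2^{-n}}n.$$

*Comparing the contracts.* For every $k$, the contract $ns$ gives payoffs $(\eta/2,0,\dots,0)$, and $is$ gives each firm $\eta/(2n)$.

- If $k\le k_0$, then $ts$ is equivalent to $ns$, and $fs$ is equivalent to $is$. Firm 1 strictly prefers the former pair. So $ns$ is uniquely IRPO.
- If $k_0<k<n$, then $ts$ strictly dominates $ns$. Firm 1 earns at least $\eta/2$ in every equilibrium of $ts$, and at most $3\eta/(4n)<\eta/2$ under $is$ or $fs$. These two contracts are therefore not individually rational and do not dominate $ts$. So $ts$ is uniquely IRPO.
- If $k=n$, then $fs$ gives each firm at least $(1-\eta)/(2n)\ge11/(24n)$. Under any other contract, each firm earns at most $3\eta/4+2^{-n}/n\le5/(16n)$. So $fs$ is uniquely IRPO. ∎
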